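# A Short Proof of the Regret Bound for Learning to Coordinate in Infrastructure-Less Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kumar, Darak, Hanawal, Sharma and Tripathi gave a distributed channel access algorithm for an unknown number of users and showed that, with high confidence, its regret is bounded independently of the horizon. We give a short proof of their bound, with the same algorithm, constants and confidence. In a frame that rotates with the hopping sequence, both orthogonalization steps reduce to one pigeonhole observation, and user estimation becomes one walk around a circle. Channel ranking needs one application of Markov's inequality, and the regret is bounded by counting wasted slots. No concentration inequality or result on bandits is quoted. We also state the gap condition that the original theorem leaves implicit and show that it cannot be dropped.**

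***Index Terms*— Multi-player bandit, sequential hopping, regret bound, elementary proof.**

## I. Introduction

Radios that share channels without a controller must learn which channels are good, how many radios are present, and how to avoid one another. The algorithm of Kumar *et al.* [1] does this in three phases: channel estimation (CE), user estimation (UE) and orthogonalization (OR). Its main guarantee [1, Theorem 1] is a bound on the regret, derived from four lemmas. These involve a collision probability split by type of user, a geometric series, and two-sided Hoeffding estimates summed over all possible sample counts. This letter shows that none of those calculations is needed.

We know of no other proof of that theorem, but its ingredients have been studied separately. Musical chairs and $\epsilon$-correct rankings come from Rosenski *et al.* [2], and the analyses in [3], [4] follow the same plan as [1]. Counting users by holding one still while the others hop is due to Joshi *et al.* [5] (see also [6]). The shortest analysis of musical chairs that we know is that of Boursier and Perchet [7], who note that some channel is always free. Our Lemma 1 uses their observation. Our Lemma 2 is a classical type of bound, obtained by Chernoff's method [8] with Hoeffding's convexity step [9], and we prove it in full. The contribution here is the reduction of the whole theorem to these two short arguments and two counts.

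## II. Network Model

There are $N$ users and $K\ge N$ channels. We take $K\ge2$, since the regret is zero for $K=1$. Channel $k$ has throughput in $[0,1]$ with mean $\mu_k$. Throughputs are independent across channels and slots, and independent of the users' private randomness. A user who is alone on a channel receives and observes its throughput. Users who share a channel observe only a collision.

Let $N^*$ be the set of the $N$ best channels, called the top channels. Let $I_t^n$ and $C_t^n$ be the channel and collision indicator of user $n$ in slot $t$. The regret, which [1] calls expected regret, is

$$R_T=\sum_{t=1}^T\Big(\sum_{k\in N^*}\mu_k-\sum_{n=1}^N\mu_{I^n_t}(1-C^n_t)\Big).\tag{1}$$

Fix $\delta\in(0,1)$ and $\epsilon>0$. Put $\tau(1)=0$ and, for $q\ge2$,

$$p_q=\frac1q\Big(1-\frac1q\Big)^{q-1},\qquad \tau(q)=\frac{\ln(\delta/(4q))}{\ln(1-p_q)}.$$

The durations in [1, Theorem 1], where $\delta_1=\dots=\delta_4=\delta/4$, are

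$$T_{RH}=\tau(K),\qquad T_{SH}=\frac{2K}{\epsilon^2}\ln\frac{8K^2}{\delta},\qquad T_{OR}=\tau(N),\tag{2}$$

and an integer $T_{UE}\ge K(K-1)$. The CE phase lasts $T_{CE}$ slots, where $T_{CE}$ is $T_{RH}+T_{SH}$ rounded either up or down.

A ranking is *$\epsilon$-correct* if it places $i$ before $j$ whenever $\mu_i-\mu_j\ge\epsilon$. Each user ends by cycling through the first $N$ channels of its ranking. The proof in [1] takes for granted that $\epsilon$ is small enough for this to work:

> **(G)** All $\epsilon$-correct rankings yield the same cycle, and its channels are those of $N^*$.

The description in [1] allows two orders for this cycle, and we cover both. Sort the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and set $\mu_{(K+1)}=-\infty$.

- If the cycle follows the channel indices, (G) holds under the usual assumption $\mu_{(N)}-\mu_{(N+1)}\ge\epsilon$ (cf. [2], [3]).
- If the cycle follows the ranking, (G) holds when $\mu_{(r)}-\mu_{(r+1)}\ge\epsilon$ for all $r\le N$.

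Section IV shows that the theorem is false if (G) is omitted.

## III. Proposed Proof

We recall each phase of the algorithm and then prove what is needed about it.

### A. CE Phase

The *hopping rule* on a cycle of $q$ channels is as follows. A user picks channels uniformly at random until its first collision-free slot. From then on it is *settled*, and it moves one step along the cycle in every slot.

In the CE phase, all users follow this rule on the cycle $1,2,\dots,K$. Each user then ranks the channels by the averages $\hat\mu_k$ of the throughputs it has observed.

Number the positions of the cycle modulo $q$. We say that a user at position $x$ in slot $t$ occupies *seat* $x-t \pmod q$. Users collide exactly when they share a seat, and **a settled user keeps its seat**.

*Lemma 1:* Let $N\le q$ users follow the hopping rule on a common cycle of $q$ channels. Settled users have distinct seats, and the probability that some user is unsettled after $t$ slots is at most $N(1-1/q)^t$.

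*Proof:* A user settles only on a seat that it has to itself, which gives the first claim. Whatever the past and the current choices of the other users, at least one of the $q$ seats is free. So in each slot an unsettled user settles with conditional probability at least $1/q$. Take a union bound over the users. ∎

To rank two channels, we compare their averages directly.

*Lemma 2:* Let $\bar X$ and $\bar Y$ be averages of at least $m\ge1$ samples each, where all samples are independent and lie in $[0,1]$. Suppose that the samples in $\bar X$ have mean $\mu$, those in $\bar Y$ have mean $\nu$, and $\mu-\nu\ge\epsilon$. Then

$$\Pr(\bar Y\ge\bar X)\le(1-\epsilon^2)^m\le e^{-m\epsilon^2}.$$

*Proof:* Assume $\epsilon<1$, since otherwise $\bar X=1$ and $\bar Y=0$ almost surely. By the weighted AM–GM inequality, for $x\in[0,1]$,

$$g(x):=(1+\epsilon)^x(1-\epsilon)^{1-x}\le 1-\epsilon+2\epsilon x=:\ell(x).$$

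If $\bar Y$ averages $Y_1,\dots,Y_S$, then $g(\bar Y)^S=\prod_s g(Y_s)$. Since $m\le S$, Jensen's inequality gives

$$\mathbb E[g(\bar Y)^m]\le\big(\mathbb E[g(\bar Y)^S]\big)^{m/S}\le\ell(\nu)^m.$$

Likewise $\mathbb E[g(1-\bar X)^m]\le\ell(1-\mu)^m$. The positive numbers $\ell(\nu)$ and $\ell(1-\mu)$ have average $1-\epsilon(\mu-\nu)\le1-\epsilon^2$, so their product is at most $(1-\epsilon^2)^2$. Hence $Z=g(\bar Y)g(1-\bar X)$ satisfies $\mathbb E[Z^m]\le(1-\epsilon^2)^{2m}$.

As $g$ is increasing, $\bar Y\ge\bar X$ forces $Z\ge g(\bar X)g(1-\bar X)=1-\epsilon^2$. Apply Markov's inequality to $Z^m$. ∎

### B. UE Phase

Number the slots of this phase $s=1,\dots,T_{UE}$. A user who ended the CE phase on channel $c\in\{1,\dots,K\}$ stays on channel 1 during the window

$$s=(c-1)(K-1)+j,\qquad j=1,\dots,K-1.$$

Its estimate $\hat N$ is one more than the number of collisions it sees in this window. Before the window it hops as usual. After the window it resumes hopping from channel 1 in slot $s=c(K-1)+1$, where $c+s\equiv1\pmod K$. So outside its window it is on channel $c+s$, that is, on seat $c$.¹

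*Lemma 3:* If the users end the CE phase on distinct channels, then every user obtains $\hat N=N$.

*Proof:* The windows are disjoint, so during one user's window all other users are on their own seats. In the $j$th slot of its window, that user occupies seat $1-s\equiv c-j\pmod K$. It therefore visits every seat but its own exactly once, and sees exactly $N-1$ collisions. ∎

¹ We follow the prose of [1]. The test in line 7 of its Subroutine 1 is a misprint, since it would disable every slot but the first.

### C. OR Phase

Each user starts the hopping rule afresh on the cycle of its $\hat N$ best-ranked channels and follows it until the horizon. This phase needs no lemma of its own.

*Theorem 1 ([1, Theorem 1]):* Under (G), with probability at least $1-\delta$, for all $T$ simultaneously,

$$R_T\le N\Big[T_{RH}+T_{SH}\Big(1-\frac NK\Big)+T_{UE}+T_{OR}\Big].$$

*Proof:* Split the CE phase into $a$ initial slots followed by $m$ laps of $K$ slots, and allow $b$ slots for settling in the OR phase. We choose these integers below. Three things can go wrong.

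1. *Some user is unsettled after slot $a$.* By Lemma 1, this has probability at most $N(1-1/K)^a$.

2. *Event 1 does not occur, but some ranking is not $\epsilon$-correct.* Condition on all channel choices in the CE phase. They are independent of the throughputs, so each user now has a fixed number of independent samples of each channel, at least one per lap. Lemma 2, applied to each user and each pair with $\mu_i-\mu_j\ge\epsilon$, bounds the probability by $NK^2e^{-m\epsilon^2}$.

3. *Neither event occurs, but there is a collision after the first $b$ slots of the OR phase.* In the absence of events 1 and 2, Lemma 3 and (G) give all users the same cycle on $N^*$. By Lemma 1, the probability is at most $N(1-1/N)^b$. It is zero if $N=1$.

Suppose none of these happens. Call a top channel *wasted* in a slot unless it carries exactly one user. By (1), the regret of a slot is at most the number of wasted top channels. In each lap, a channel passes every seat once, so it is wasted $K-N$ times. After the first $b$ slots of the OR phase, it is never wasted. Summing over the $N$ top channels,

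$$R_T\le N\big[a+m(K-N)+T_{UE}+b\big].\tag{3}$$

It remains to insert the constants. For $q\ge2$, Bernoulli's inequality gives $(1+\frac1{q-1})^{q-1}\ge2$, so $p_q\le1/(2q)$. Thus $1-1/q\le(1-p_q)^2$, and $(1-1/q)^{\tau(q)/2}\le\delta/(4q)$. Also $e^{-\epsilon^2T_{SH}/K}=\delta^2/(64K^4)$. Each of the three events therefore has probability at most $\delta/4$ provided that

$$a\ge T_{RH}/2,\qquad m\ge T_{SH}/K,\qquad b\ge T_{OR}/2.\tag{4}$$

If rounding is ignored, as in [1], take $(a,m,b)=(T_{RH},T_{SH}/K,T_{OR})$, and (3) is the claim.

*Rounding.* In general, write $T_{CE}=T_{RH}+T_{SH}+\eta$ with $|\eta|<1$, let $\eta^+=\max(\eta,0)$, and take

$$m=\lceil T_{SH}/K+\eta^+\rceil,\qquad a=T_{CE}-mK,\qquad b=\lfloor T_{OR}\rfloor.$$

Then $T_{RH}-(2K-1)\le a\le T_{RH}$. For $q\ge2$ we have $-\ln(1-p_q)\le1/(2q-1)$, so $\tau(q)\ge(2q-1)\ln8>2(2q-1)$. This gives (4). Finally,

$$a+m(K-N)=T_{CE}-mN\le T_{RH}+T_{SH}(1-N/K),$$

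so (3) again gives the claim. ∎

The same event yields the collision bound, whose proof is omitted in [1].

*Theorem 2 ([1, Theorem 2]):* Under (G), with probability at least $1-\delta$,

$$\sum_{t,n}C_t^n\le N(T_{RH}+T_{UE}+T_{OR}).$$

*Proof:* Outside the three events above, collisions are confined to the first $a\le T_{RH}$ slots, the UE phase, and the first $b\le T_{OR}$ slots of the OR phase. Each slot contributes at most $N$. ∎

## IV. Comparison and Analysis

The table lists what replaces each step of the original proof.

| Step | Proof in [1] | This proof |
|---|---|---|
| Orthogonalization | Two lemmas, using a collision probability split by type of user and a geometric series | One lemma: some seat is free |
| Ranking | Two-sided Hoeffding bounds for every channel, summed over sample counts | One direct comparison by Markov's inequality |
| Number of users | A lemma with its own failure probability | The congruence $1-s\equiv c-j$ |
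| Regret | A chain of four conditional probabilities, a crude bound and an informal tightening | A union bound and the count (3) |

Inserting the observation of [7] into [1] would shorten only the first row. The other rows are the gain over that combination, which is the simplest proof we can assemble from earlier work.

A reader content to quote Hoeffding's inequality, as [1] does, can also skip the proof of Lemma 2. That inequality [9, Theorem 2] says that a sum of independent variables, confined to intervals of lengths $c_i$, exceeds its mean by $\epsilon$ or more with probability at most $\exp(-2\epsilon^2/\sum_i c_i^2)$. For $\bar Y-\bar X$ we have $\sum_i c_i^2\le2/m$, which gives the bound $e^{-m\epsilon^2}$ used in Theorem 1.

Next, we show that (G) cannot be omitted. In both examples, the regret grows linearly with probability greater than $\delta$.

*A small gap below the top channels.* Fix $\epsilon$ and $\delta<1/2$. Let $N=1$ and $K=2$, with throughputs uniform on $[0,\frac12]$ and on $[\gamma,\frac12+\gamma]$. The law of $\hat\mu_2-\hat\mu_1-\gamma$ is continuous, symmetric about zero, and does not depend on $\gamma$. As $\gamma\downarrow0$, the probability that the user selects the worse channel therefore tends to $1/2$. When it does so, it loses $\gamma$ in every slot of the OR phase.

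*No gaps among the top channels, when the cycle follows the ranking.* Let $N=K=3$ and $\delta\le1/2$, with all throughputs uniform on $[0,1]$. Condition on CE choices for which event 1 does not occur. The three rankings are then independent. The symmetry $x\mapsto1-x$ reverses a ranking, so each user goes around the three channels in either direction with probability $1/2$. Thus, with probability at least $\frac34(1-\delta/4)>\delta$, two users go in opposite directions. Both settle almost surely, because some channel is always free. From then on they collide once in every three slots.

## V. Conclusions and Future Directions

The regret and collision bounds of [1] follow from a free seat, a walk around the circle, one comparison of averages and a count of wasted slots. The proof keeps the original constants, allows either rounding of the CE phase, and covers both orders of hopping over the top channels. The second example suggests that implementations should hop in index order, which needs only the gap below the $N$th channel. A natural next question is whether the rotating frame also shortens the analysis of networks in which users arrive and leave.
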